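# Storage Requirements of Decomposition Schemes for Saddle Points of Quasi-Convex-Concave Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A decomposition scheme for the saddle points of $\varphi:X\times Y\to\mathbb R$ works with the convex hulls of two finite sets. A master program picks a pair from these hulls, and two subprograms compute best responses to it. These responses, the auxiliary points, are then added to the sets. Oettli [14] proved convergence for continuous quasi-convex-concave functions and for Nash equilibria, provided that every auxiliary point is kept. He pointed to this proviso as a drawback. He removed it in the case where $\varphi(x,\cdot)$ has a unique maximizer and the master program ranges over all of $Y$; see also Auslender [3].

The method is known in game theory as the double oracle algorithm [12, 1], and recent work bounds its number of iterations [2, 11, 18]. Storage is a different matter, because points may be merged. Fictitious play solves matrix games with one stored point per player [15], and bounded storage also suffices for smooth convex minimization [7]. For variational inequalities, rules such as that of [10] drop points only after sufficient progress. We know of no earlier result on how many points must be kept under the hypotheses of Sion's minimax theorem.

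The present paper determines this number, up to a factor logarithmic in the dimension. We consider compact convex sets $X,Y$, continuous quasi-convex-concave $\varphi$, unregularized subprograms, and master programs confined to the hulls of the stored points. The answer depends on how the subprograms break ties.

1. There is a rule which deletes points on both sides, stores $O(\log n)$ points in iteration $n$, and converges whichever optimal solutions the subprograms return. If $X\subset\mathbb R^d$ and $\varphi$ is Lipschitz in $x$, it reaches relative accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ points (Theorem 1).
2. If ties may be broken depending on the past, bounded storage is impossible already in $\mathbb R^3$. For $d\ge3$ and polynomially small $\varepsilon$, every scheme needs $\Omega(d\log(1/\varepsilon)/\log d)$ points on some Lipschitz problem. This holds even if the scheme knows $\varphi$ and runs forever (Theorem 2).
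3. If the subprograms always give the same answer to the same input, then in finite dimension a number of points linear in the dimension suffices for every accuracy. This holds for Nash equilibria as well (Theorem 3).

We bound storage only. The number of iterations of our schemes may be exponential in the dimension.

As in [14], $\varphi$ is quasi-convex-concave if all sets $\{x\mid\varphi(x,y)\le\alpha\}$ and $\{y\mid\varphi(x,y)\ge\alpha\}$ are convex. We write $\operatorname{conv}A$ for the convex hull of $A$ and $|\cdot|$ for Euclidean norms.

## 2. Preliminaries

Our standing hypothesis is

(H1) $X$ and $Y$ are nonempty compact convex subsets of normed spaces, and $\varphi$ is continuous and quasi-convex-concave.

By Sion's theorem [16], $\varphi$ then has a saddle point on every product of nonempty compact convex subsets of $X$ and $Y$. Put
$$M(x):=\max_{y\in Y}\varphi(x,y),\qquad m(y):=\min_{x\in X}\varphi(x,y).$$
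The *gap* $M(\xi)-m(\eta)$ is continuous and nonnegative, and it vanishes exactly at the saddle points. For quantitative statements we assume

(H2) $X$ has diameter at most $D$, and $|\varphi(x,y)-\varphi(x',y)|\le L\|x-x'\|$ for all $x,x'\in X$ and $y\in Y$.

A *scheme* starts from given sets $X^1=\{x^0\}$ and $Y^1=\{y^0\}$. Its $n$-th iteration has three parts.

**Master program.** Choose $(\xi^n,\eta^n)\in\operatorname{conv}X^n\times\operatorname{conv}Y^n$.

**Subprograms.** Receive a minimizer $x^n$ of $\varphi(\cdot,\eta^n)$ over $X$ and a maximizer $y^n$ of $\varphi(\xi^n,\cdot)$ over $Y$.

**Deletion.** Choose nonempty finite sets
$$X^{n+1}\subset\operatorname{conv}(X^n\cup\{x^n\}),\qquad Y^{n+1}\subset\operatorname{conv}(Y^n\cup\{y^n\}).\tag{1}$$

Thus points may be kept, dropped or merged, and either subprogram may be ignored. The *storage* is the number of points in $X^n$ plus the number in $Y^n$. A scheme *reaches accuracy* $\varepsilon$ if some $\operatorname{conv}X^n\times\operatorname{conv}Y^n$ contains a pair with gap at most $\varepsilon$.

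The subprograms are *consistent* if $x^n$ is a fixed function of $\eta^n$ and $y^n$ is a fixed function of $\xi^n$. This is automatic when their solutions are unique. As in the convergence theorems of [14], we do not assume consistency, except in Section 5.

## 3. Deletion on both sides

The method has three layers. It uses the optimal values of the subprograms, and otherwise evaluates $\varphi$ only on the hulls occurring in (1).

**The inner loop.** Let $t\in\mathbb R$, $\delta>0$ and stored points $y_1,\dots,y_k$ be given. Let $\Delta$ be the unit simplex of $\mathbb R^k$, and put
$$y(\lambda):=\sum_j\lambda_jy_j,\qquad B(x):=\{\lambda\in\Delta\mid\varphi(x,y(\lambda))\ge t\}.$$
The sets $B(x)$ are closed and convex. For closed $B\subset\Delta$ let $\nu(B):=\min_{\lambda\in B}|\lambda|^2$, with $\nu(\emptyset):=2$. Starting from a stored point $x$, repeat the following steps.

a) If $B(x)=\emptyset$, output $x$.

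b) Let $\lambda$ be the point of least norm in $B(x)$, and let $x'$ solve the subprogram for $y(\lambda)$. If $\varphi(x',y(\lambda))\ge t-\delta$, output $\eta:=y(\lambda)$.

c) Put
$$\Delta':=\{\lambda'\in\Delta\mid 2|\lambda'|^2\le\nu(B(x))+\nu(B(x)\cap B(x'))\}.$$
Replace $x$ by the first component of a saddle point of $\varphi$ on $[x,x']\times y(\Delta')$.

The restriction to a segment follows [14]. The least-norm choice, which goes back to Haugazeau [6], takes the place of the uniqueness assumption made there.

**Lemma 1.** Under (H1) the inner loop terminates. It outputs either $x$ with $\varphi(x,y_j)<t$ for all $j$, or $\eta$ with $m(\eta)\ge t-\delta$.

**Proof.** Only termination needs proof. By uniform continuity there is $\theta\in(0,1]$ such that $|\lambda-\lambda'|<\theta$ implies $|\varphi(x,y(\lambda))-\varphi(x,y(\lambda'))|\le\delta$ for all $x$.

In step c) we have $\varphi(x',y(\lambda))<t-\delta$. Hence every $\lambda'\in B(x)\cap B(x')$ satisfies $|\lambda'-\lambda|\ge\theta$. Since $\lambda$ has least norm in the convex set $B(x)$, we also have $|\lambda'|^2\ge|\lambda|^2+|\lambda'-\lambda|^2$. Therefore
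$$\nu(B(x)\cap B(x'))\ge\nu(B(x))+\theta^2,$$
and this also holds if the intersection is empty.

So $\Delta'$ contains $\lambda$ and is disjoint from $B(x)\cap B(x')$. The saddle value in c) is therefore less than $t$, and the new set $B(x)$ is disjoint from $\Delta'$. Thus each pass raises $\nu(B(x))$ by at least $\theta^2/2$, while $\nu\le2$. q.e.d.

**The level test.** Given $t$, $\delta$ and a stored point $\xi^*$, the test keeps a list of triples $(h,\xi,y)$. The list is initially empty. We call $h$ the *height* of $\xi$.

1) If the list is empty, put $\xi:=\xi^*$. Otherwise run the inner loop from $\xi^*$ with the points $y$ of the list. If it outputs $\eta$, stop with $\eta$. If it outputs $x$, put $\xi:=x$. Call this $\xi$ a *leaf*, and put $h:=0$.

2) As long as the list ends with an entry $(h,\xi',y')$ of the current height, delete that entry, replace $\xi$ by $\frac12(\xi'+\xi)$, and increase $h$ by one.

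3) Let $y$ solve the subprogram for $\xi$. If $\varphi(\xi,y)\le t+\delta$, stop with $\xi$. Otherwise append $(h,\xi,y)$ and return to 1).

The list behaves like a binary counter. After $j$ complete passes, its heights are the positions of the ones in the binary expansion of $j$. Merging of this kind is familiar from data structures [4], and a related recursion is used for online learning in [9].

**The complete method.** We keep a pair $(\xi^*,\eta^*)$, initially $(x^0,y^0)$, together with $M(\xi^*)$ and $m(\eta^*)$. While its gap is positive we run the level test with
$$t:=\tfrac12\big(M(\xi^*)+m(\eta^*)\big),\qquad\delta:=\tfrac14\big(M(\xi^*)-m(\eta^*)\big).$$
The result satisfies $M(\xi)\le t+\delta$ or $m(\eta)\ge t-\delta$, and it replaces $\xi^*$ or $\eta^*$ accordingly. This multiplies the gap by at most $3/4$. The list is then discarded.

It remains to bound the heights. A point $\xi$ of height $h$ is the mean of $2^h$ leaves; let $K(\xi)$ be their convex hull. If $h\ge1$, then $\xi=\frac12(\xi'+\xi'')$, where $\xi'$ comes from an entry $(h-1,\xi',y')$. All leaves of $\xi''$ were produced while this entry was in the list. By quasiconvexity $\varphi(\cdot,y')<t$ on $K(\xi'')$, whereas $\varphi(\xi',y')>t+\delta$. Uniform continuity therefore gives $\sigma>0$, depending only on $\varphi$ and $\delta$, with
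$$\|\xi'-x\|\ge\sigma\qquad\forall x\in K(\xi'').\tag{2}$$
Under (H2) we may take $\sigma=\delta/L$.

**Lemma 2.** The heights occurring in a level test are bounded. If $X$ has diameter at most $D$, they are at most

a) $4D^2/\sigma^2$ when $X$ lies in a Hilbert space;

b) $18\,d\ln(1+D/\sigma)$ when $X\subset\mathbb R^d$, with any norm.

**Proof.** Part a) is the usual estimate for the finite trees of James [8]. Let $V(\xi)$ be the mean squared distance from $\xi$ to its leaves. Then
$$V(\xi)=\tfrac12V(\xi')+\tfrac12V(\xi'')+\tfrac14\|\xi'-\xi''\|^2.$$
By (2) it follows that $h\sigma^2/4\le V(\xi)\le D^2$.

In a general normed space, the set $\{z\in X-X\mid\|z\|\ge\sigma\}$ is compact. Hence there are finitely many continuous linear functionals such that at each point of this set one of them exceeds $\sigma/2$. These functionals map $X$ onto a bounded subset of a Euclidean space. The same estimate, applied to the images, bounds the heights.

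For b), let $\|\cdot\|_*$ be the dual norm, and put
$$s_\xi(p):=\max_{x\in K(\xi)}\langle p,x\rangle+\sigma\|p\|_*,\qquad I(\xi):=\int_{\mathbb R^d}e^{\langle p,\xi\rangle-s_\xi(p)}\,dp.$$
Up to a constant, $\ln I(\xi)$ is the universal barrier of the $\sigma$-neighbourhood of $K(\xi)$, evaluated at $\xi$; see [5]. Let $C:=\int e^{-\|p\|_*}dp$. A leaf has $I=C\sigma^{-d}$, and every point has $I\ge C(D+\sigma)^{-d}$. We shall prove
$$I(\xi)\le\tfrac12I(\xi')+\tfrac49I(\xi'').\tag{3}$$
Induction then gives $(18/17)^h\le(1+D/\sigma)^d$, which implies b).

Define
$$f(p):=e^{\langle p,\xi'\rangle-s_\xi(p)},\qquad g(p):=e^{\langle p,\xi'\rangle-s_{\xi''}(p)},\qquad w(p):=e^{-\langle p,\xi'-\xi''\rangle/2}.$$
Since $K(\xi)$ contains $K(\xi')$ and $K(\xi'')$, we have
$$I(\xi)=\int fw,\qquad\int f\le I(\xi'),\qquad\int gw^2=I(\xi''),\qquad f\le g.$$
Moreover $fw\le\frac12f+g\,(w-\frac12)_+$. So (3) follows from
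$$\int g\,(w-\tfrac12)_+\le\tfrac49\int gw^2.\tag{4}$$

By (2) and the separation theorem there is $e$ with $\|e\|_*=1$ and $s_{\xi''}(e)\le\langle e,\xi'\rangle$. Since $s_{\xi''}$ is sublinear, $g$ is nondecreasing in the direction $e$. Since $\langle e,\xi'-\xi''\rangle\ge\sigma$, the function $w$ decreases exponentially in this direction.

We prove (4) on each line parallel to $e$. On such a line Lebesgue measure is proportional to $dw/w$, and $g$ is an integral of indicator functions of sets $\{w\le z/2\}$. It suffices to treat these indicators. For $z\le1$ the left side of (4) vanishes. For $z>1$ the inequality reads
$$\tfrac12(z-1-\ln z)\le\tfrac49\cdot\tfrac{z^2}{8},\qquad\text{that is,}\qquad\tfrac19z^2-z+1+\ln z\ge0.$$
The last expression has derivative $(2z-3)(z-3)/(9z)$. Its minimum on $[1,\infty)$ is therefore attained at $z=1$ or $z=3$, where its values $1/9$ and $\ln3-1$ are positive. q.e.d.

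**Theorem 1.** Assume (H1), and let the subprograms return arbitrary optimal solutions. Then the gap of $(\xi^*,\eta^*)$ tends to zero, every cluster point of these pairs is a saddle point, and the storage in iteration $n$ is at most $2\log_2n+3$.

If (H2) holds as well, the storage used until the gap is at most $\varepsilon$ does not exceed
$$36\,d\ln(1+4LD/\varepsilon)+5\qquad\text{for }X\subset\mathbb R^d,$$
$$128\,(LD/\varepsilon)^2+5\qquad\text{for }X\text{ in a Hilbert space.}$$

**Proof.** After $2^h$ passes of a level test the height $h$ occurs. By Lemmas 1 and 2, every test therefore stops. Hence the gap tends to zero, and the assertion on cluster points follows by continuity.

The stored points are $\xi^*$, $\eta^*$, one working point in $X$, and two points for each entry of the list. Before iteration $n$, the current test has completed at most $n-1$ passes. So the list has at most $\log_2n$ entries.

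The heights in the list are distinct, so a bound $H$ on them limits the storage to $2H+5$. While the gap exceeds $\varepsilon$ we have $\sigma=\delta/L>\varepsilon/(4L)$. Lemma 2 now gives both estimates. q.e.d.

## 4. Limits of deletion

Let $W$ be a Euclidean space with an antisymmetric bilinear form $\omega$ satisfying $|\omega(u,u')|\le|u||u'|$. On the cylinder
$$U:=\{(u,t)\in W\times\mathbb R\mid|u|\le1,\ |t|\le1\}$$
we define
$$\psi\big((u,t),(u',t')\big):=\omega(u,u')+t-t'.$$
This function is antisymmetric and bounded by $3$ in absolute value. In each argument it is affine and $\sqrt2$-Lipschitz. The diameter of $U$ is $2\sqrt2$.

Consider the following game between a responder and a master. Initially $S_0=\emptyset$. In round $n$ the responder outputs $p_n\in U$. The master then chooses a set of *held* points
$$S_n\subset\operatorname{conv}(S_{n-1}\cup\{p_n\})$$
with at most $r$ elements.

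An *$(r,\mu)$-trap* is a strategy of the responder which guarantees
$$\psi(p_{n+1},q)\ge\mu\qquad\forall q\in S_n,\ \forall n.\tag{5}$$
A trap is *flat* if all its outputs have the form $(c,0)$ with $|c|\le\frac12$. We identify such points with $c$.

**Lemma 3.** For suitable forms $\omega$ there exist

a) a flat $(1,\frac1{40})$-trap with $W=\mathbb R^2$;

b) a flat $(k,\frac1{32k})$-trap with $W=\mathbb R^{8k}$, for every $k\ge1$.

**Proof.** a) Let $\omega$ be the determinant. Choose $c_0,c_1,c_2$ of length $\frac12$ at mutual angles $2\pi/3$, so that $\omega(c_{i+1},c_i)=\sqrt3/8>\frac15$, with indices modulo $3$. The responder repeats $c_i$ until the held point has barycentric weight at least $\frac34$ on $c_i$. It then changes to $c_{i+1}$.

At the change, the held point $q'$ satisfies $\omega(c_{i+1},q')\ge(\frac34-\frac14)/5=\frac1{10}$. Until the next change, any held point has the form $\lambda q'+(1-\lambda)c_{i+1}$ with $\lambda>\frac14$. So (5) holds with $\mu=\frac1{40}$.

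b) Let $W=\mathbb R^{4k}\times\mathbb R^{4k}$ and $\omega((v,w),(v',w')):=\langle w,v'\rangle-\langle v,w'\rangle$. We construct outputs of norm $\sqrt{2k}$ for which (5) holds with $\mu=\frac14$. Dividing all points by $\sqrt{8k}$ then gives the assertion.

The responder keeps orthonormal vectors $e_1,\dots,e_k,f_1,\dots,f_k$ in $\mathbb R^{4k}$ and outputs
$$p:=\Big(\sum_le_l,\ \sum_lf_l\Big).$$
For $q=(v,w)$ put
$$a_l:=\langle v,e_l\rangle,\qquad b_l:=\langle v,f_l\rangle,\qquad s_l:=b_1+\dots+b_l,\qquad s_0:=0.$$
The responder maintains, for every held point and every $l$,
$$\langle w,e_l\rangle=0,\qquad a_l\ge0,\qquad b_l\ge0,\qquad 4s_{l-1}+2b_l+a_l\ge1.\tag{6}$$
These conditions define a convex set containing $p$, so they survive the master's move. They imply $\omega(p,q)=s_k$.

After the master's move, let $N_l$ be the set of held points with $s_l<\frac14$. Then $N_0\supset N_1\supset\dots\supset N_k$. If $N_k$ is empty, the responder repeats $p$. Otherwise these are $k+1$ nonempty nested sets with at most $k$ elements each. Hence $N_{l-1}=N_l$ for some $l$.

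In that case the responder keeps $e_j,f_j$ for $j<l$ and takes the old $e_l$ as the new $f_l$. It completes the orthonormal system by new vectors $e_l,\dots,e_k,f_{l+1},\dots,f_k$ which are orthogonal to both components of every held point. There are at most $2k$ such components, so dimension $4k$ suffices. For each held point, the new $b_l$ is the old $a_l$. The new $a_j$ for $j\ge l$ and the new $b_j$ for $j>l$ vanish.

It suffices to check, in terms of the old quantities, that
$$4s_{l-1}+2a_l\ge1\qquad\text{and}\qquad s_{l-1}+a_l\ge\tfrac14.\tag{7}$$
Indeed, the first inequality restores (6) for the index $l$. The second restores it for all larger indices and gives $s_k\ge\frac14$.

For a point outside $N_{l-1}$, (7) is immediate. A point of $N_{l-1}=N_l$ has $b_l<\frac14-s_{l-1}$. By (6) it satisfies $a_l>\frac12-2s_{l-1}$. Together with $s_{l-1}<\frac14$, this gives (7). q.e.d.

Traps can be nested without raising the dimension. For $|c|\le\frac12$ and $0<a\le\frac12$ put
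$$T_c(u,t):=\big(c+au,\ a^2t+a\,\omega(c,u)\big).$$
This affine map is a similarity of the Heisenberg group. Direct calculation gives
$$\psi(T_cp,T_cq)=a^2\psi(p,q),\qquad T_cU\subset U,\qquad|T_cp-c|\le2a\quad\forall p\in U.\tag{8}$$

The idea is to replace each output of a flat trap by a small copy of another trap. To get out of the copy, the master has to move many of its points there. Too few then remain to get out of the flat trap.

**Lemma 4.** Let $k\ge1$, $r\ge0$ and $\gamma,\mu\in(0,1]$. Suppose that for the same $W$ and $\omega$ there are a flat $(k,\gamma)$-trap and an $(r,\mu)$-trap. Then there is a $(k+r,a^2\mu)$-trap, where $a:=\gamma/100$.

**Proof.** The responder plays in phases. Each phase is one round of a simulated game of the flat trap, whose held set we call $\hat S$. At the start of each phase we require:

(A) Every point of the true held set $S$ is within distance $\gamma/5$ of $\operatorname{conv}\hat S$.

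Initially both sets are empty. Let $c$ be the next output of the flat trap, and let $P$ be the convex hull of $S$ at the start of the phase. By (5), (8) and (A),
$$\psi(p,q)\ge\gamma-\sqrt2\,(\gamma/5+2a)\ge\gamma/2\qquad\forall p\in T_cU,\ q\in P.\tag{9}$$
In particular, $P$ lies in the convex set
$$B:=\{q\in U\mid\psi(p,q)\ge a^2\mu\quad\forall p\in T_cU\}.$$

During the phase the responder simulates a fresh game of the $(r,\mu)$-trap. The held set $S'$ of this game is initially empty, and the responder maintains
$$S\subset\operatorname{conv}(B\cup T_cS').\tag{10}$$
When the simulated trap outputs $p'$, the responder outputs $T_cp'$. By (8) and (10), $\psi(T_cp',q)\ge a^2\mu$ for all $q\in S$, as required.

Suppose that after the master's move at most $r$ held points lie outside $B$. Each of them lies in $\operatorname{conv}(B\cup\{T_cq'\})$ for some $q'\in\operatorname{conv}(S'\cup\{p'\})$. We take these points $q'$ as the new $S'$. This is a legal move in the simulated game and preserves (10), so the phase continues.

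Otherwise the phase ends, and we have to restore (A). Every held point has the form
$$q=\lambda q_1+(1-\lambda)q_2,\qquad q_1\in P,\quad q_2\in T_cU,\quad0\le\lambda\le1,$$
with the first term absent in the first phase. Hence $q$ is within $\gamma/5$ of $\operatorname{conv}(\hat S\cup\{c\})$.

If $\lambda\ge\gamma/20$, then (8) and (9) give
$$\psi(p,q)\ge\gamma^2/40-3a^2\ge a^2\qquad\forall p\in T_cU,$$
so $q\in B$. A held point outside $B$ therefore has $\lambda<\gamma/20$, and
$$|q-c|\le3\gamma/20+2a\le\gamma/5.$$

At least $r+1$ held points lie outside $B$, so at most $k-1$ lie in $B$. For each of the latter choose a nearest point of $\operatorname{conv}(\hat S\cup\{c\})$. These points, together with $c$, form the new $\hat S$. It has at most $k$ elements, so it is a legal move against the flat trap, and (A) holds again. q.e.d.

**Theorem 2.** Let $d\ge3$ and $r\ge2$, and put
$$k:=\max\{1,\lfloor(d-1)/8\rfloor\},\qquad\mu:=(4000k)^{-2\lceil r/k\rceil}.$$
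There exist $X=Y\subset\mathbb R^d$, a function $\varphi$ satisfying (H1) and (H2) with $LD=4$, and a starting pair with the following property. For every scheme with storage at most $r$, optimal solutions of the subprograms can be chosen, depending on the past, so that
$$M(\xi)-m(\eta)=2\mu\qquad\forall(\xi,\eta)\in\operatorname{conv}X^n\times\operatorname{conv}Y^n,\ \forall n.$$
If $d\ge8r+1$, the same holds with $\mu:=1/(32r)$.

**Proof.** Lemma 3 gives a flat $(k,\frac1{40k})$-trap with $\dim W\le d-1$. Every strategy is a $(0,1)$-trap. Applying Lemma 4 a total of $\lceil r/k\rceil$ times, we obtain an $(r,\mu)$-trap. For the last assertion we use Lemma 3b) directly.

Put $X:=Y:=U$ and
$$\varphi(x,y):=\max\{-\mu,\ \min\{\mu,\psi(y,x)\}\}.$$
This is a nondecreasing function of a biaffine function, so it is quasi-convex-concave. It is $\sqrt2$-Lipschitz in each variable.

Start with $x^0:=y^0:=p_1$, the first output of the trap. Put $S_n:=X^n\cup Y^n$, and let both subprograms return $p_{n+1}$ in iteration $n$. By (1), the sets $S_n$ are legal moves of the master. By (5), all $\xi,\eta\in\operatorname{conv}S_n$ satisfy
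$$\varphi(\xi,p_{n+1})=\mu,\qquad\varphi(p_{n+1},\eta)=-\mu.$$
Since $|\varphi|\le\mu$, the point $p_{n+1}$ solves both subprograms, and the gap equals $2\mu$. q.e.d.

**Corollary.** Consider all problems satisfying (H1) and (H2) with $X\subset\mathbb R^d$ and $LD\le4$. Let $r(d,\varepsilon)$ be the least storage with which accuracy $\varepsilon$ can be guaranteed for these problems, for all starting pairs and all choices of subprogram solutions. If $d\ge3$ and $0<\varepsilon\le(4000d)^{-4}$, then
$$\frac{d\,\ln(1/\varepsilon)}{64\ln(4000d)}\ \le\ r(d,\varepsilon)\ \le\ 36\,d\ln(1+16/\varepsilon)+5.$$

**Proof.** The upper bound is Theorem 1. If storage $r$ suffices, then $2\mu\le\varepsilon$ in Theorem 2. Hence
$$\lceil r/k\rceil\ge Q:=\frac{\ln(1/\varepsilon)}{2\ln(4000d)}\ge2.$$
It follows that $r\ge kQ/2$, and $k\ge d/16$. q.e.d.

**Remark.** In every fixed dimension $d\ge3$ the storage is thus exactly of order $\log(1/\varepsilon)$. In Hilbert spaces of unrestricted dimension its order lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

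The proof of Theorem 2 also applies to the untruncated game $\psi$, if the subprograms need only return a strategy which wins by at least $\mu$. Unfavourable choices among winning strategies were used in [18, 11] to force many iterations. Here they prevent convergence altogether.

## 5. Consistent subprograms and equilibrium problems

The responder of Section 4 may answer the same question differently at different times. We now show that Theorem 2 fails without this freedom. The argument covers Nash equilibria.

Let $Z=\prod_{i\in I}Z_i\subset\mathbb R^d$ be a finite product of nonempty compact convex sets, with Euclidean diameter $D$. Let each $f_i:Z\to\mathbb R$ be continuous, and quasiconvex in $z_i$. Write $z_{\sim i}$ for the remaining components of $z$, and put
$$E(\zeta):=\max_{i\in I}\Big(f_i(\zeta)-\min_{z_i\in Z_i}f_i(z_i,\zeta_{\sim i})\Big).$$
The equilibria are the zeros of the continuous function $E$.

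Consistent subprograms define a fixed map $b:Z\to Z$ such that $b_i(\zeta)$ minimizes $f_i(\cdot,\zeta_{\sim i})$. This map need not be continuous. A scheme stores points of $Z$, beginning with a single point $z^0$, and may evaluate $b$ only in their convex hull.

We use Merrill's pivoting algorithm [13, 17] in the following form. Let $A$ be an affine space of dimension $k\ge1$, and let $c\in A$. There are locally finite triangulations of $A\times[0,1]$ with three properties: all vertices lie in $A\times\{0,1\}$, the simplices project onto sets of arbitrarily small diameter in $A$, and $(c,0)$ is relatively interior to a $k$-face $F_0$.

Attach a fixed label $\tau(v,s)\in A$ to each vertex, with $\tau(v,0)=c$. Lexicographic pivoting then produces distinct $k$-faces $F_0,F_1,\dots$ such that:

(i) For the vertices $(v_j,s_j)$ of each of these faces there are convex weights $\lambda_j$ with $\sum_j\lambda_jv_j=\sum_j\lambda_j\tau(v_j,s_j)$.

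(ii) Each step adjoins one vertex to the current face, forming a $(k+1)$-simplex. It selects the next face among the facets of this simplex, using only the labels of its vertices.

(iii) The sequence is infinite, or it ends with a face in $A\times\{1\}$.

What we add is a damping of the labels which keeps every new vertex in the stored hull.

**The method.** We keep a set $\Sigma\subset Z$ of $k+1$ affinely independent points, initially $\{z^0\}$. If $b(z^0)=z^0$, then $z^0$ is an equilibrium. Otherwise we add $b(z^0)$ to $\Sigma$. For $\rho=\frac12,\frac14,\dots$ we then perform the following cycle.

Let $A$ be the affine hull of $\Sigma$ and $c$ its barycenter. Choose $R>0$ such that $\operatorname{conv}\Sigma$ contains the ball in $A$ of radius $R$ about $c$. Run Merrill's algorithm with projected diameters at most $\rho R$ and with
$$\tau(v,1):=\rho c+(1-\rho)\,b(v).$$
Besides $\Sigma$, store only the points $b(v)$ for the vertices $(v,1)$ of the current face.

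If some $b(v)$ lies outside $A$, add it to $\Sigma$ and begin the cycle again. If a face in $A\times\{1\}$ is reached, the result of the cycle is
$$\zeta^\rho:=\sum_j\lambda_j\,b(v_j),$$
with the weights from (i).

**Theorem 3.** Under the assumptions of this section, including consistency, the method evaluates $b$ only in the convex hull of the stored points. It stores at most $2d+2$ points of $Z$. Every cycle ends, $E(\zeta^\rho)\to0$ as $\rho\to0$, and every cluster point of the $\zeta^\rho$ is an equilibrium.

**Proof.** Let $q:=\sum_j\lambda_jv_j$ be the point given by (i) for the current face. By the form of the labels,
$$q=\rho c+(1-\rho)z,$$
where $z$ lies in the convex hull of $c$ and the stored responses. By (ii), the next vertex $(v,s)$ satisfies $|v-q|\le\rho R$. Hence
$$v=\rho\Big(c+\frac{v-q}{\rho}\Big)+(1-\rho)z,$$
and the point in parentheses belongs to $\operatorname{conv}\Sigma$. So $v$ lies in the stored hull, and in particular in $Z$.

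By consistency, a vertex which is visited again receives the same label. The faces are therThis damping therefore leaves the pivoting theory intact: the faces are distinct, and they lie in the bounded set $Z\times[0,1]$, so there are finitely many of them. The set $\Sigma$ can be enlarged at most $d$ times. By (iii), every cycle ends. The stored points are at most $d+1$ points of $\Sigma$ and at most $d+1$ responses.

For the last face of a cycle we have $q=\rho c+(1-\rho)\zeta$, where $\zeta:=\zeta^\rho$. Since $R\le D$, this gives $|\zeta-v_j|\le2\rho D$ for all $j$. Let $\kappa$ be a common modulus of continuity of the $f_i$. The optimality of $b_i(v_j)$ at $v_j$ implies
$$f_i(b_i(v_j),\zeta_{\sim i})\le\min_{z_i\in Z_i}f_i(z_i,\zeta_{\sim i})+2\kappa(2\rho D).$$
By quasiconvexity the same bound holds for the convex combination $\zeta_i$ of the points $b_i(v_j)$. Thus $E(\zeta^\rho)\le2\kappa(2\rho D)\to0$. The assertion on cluster points follows from the continuity of $E$. q.e.d.

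With $f_1=\varphi=-f_2$ we obtain a convergent scheme in the sense of Section 2 for every finite-dimensional problem satisfying (H1) with consistent subprograms. It stores at most $2(\dim X+\dim Y)+2$ points on each side, regardless of the accuracy.

**Remark.** We have not closed the factor $\log d$ in the Corollary. Nor do we know whether storage of order $d$ is necessary in Theorem 3, or how much storage general equilibrium problems require when the subprograms are not consistent.
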